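# A Short Proof of the Limit Theorem for Local Least Absolute Deviation Regression With Stable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Yao (2004) studied the local linear least absolute deviations estimator of a twice continuously differentiable trend, at an interior point, when the errors form a linear process with symmetric stable innovations. They found a normal limit under short memory and stable limits in two long memory regimes with power-law coefficients. We give a short proof of all three limits which uses no earlier limit theorem for linear processes. The dependence is controlled by the Efron–Stein inequalities of orders one and two, and both stable laws come from one application of dominated convergence. The bandwidth need only satisfy $h\to0$ and $nh\to\infty$. The statement requires corrections, which we supply. The constants of the two stable laws change, and the centring contains a non-random $o(h^2)$ term. This term can be dropped when $h^2$ is at most of the order of the stochastic error, but not in general.

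**Keywords:** Efron–Stein inequality, Hájek projection, heavy tail, least absolute deviation estimation, long memory, stable distribution.

**Short title.** Local median regression with stable errors

## 1 Introduction and Models

Median-based smoothers are a natural way to recover a trend from a time series with occasional very large values, since they need no moments of the noise. Their rates of convergence are nevertheless sensitive to its memory. We consider the fixed-design model

$$Y_t=m(t/n)+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$

with a smooth trend $m$ on $[0,1]$ and errors

$$\varepsilon_t=\sum_{j=0}^\infty c_jZ_{t-j}. \tag{1.2}$$

The $Z_t$ are independent with $Ee^{isZ_t}=e^{-|s|^\alpha}$ for some $\alpha\in(0,2)$, and

$$0<\sum_{j=0}^\infty|c_j|^\alpha<\infty. \tag{1.3}$$

Peng and Yao (2004) identified three regimes for the local linear least absolute deviations estimator of $m(x)$. Its limit is normal if $\sum|c_j|^{\alpha/2}<\infty$. If $c_j\sim b_0j^{-\beta}$, the limit is $\alpha$-stable for $1/\alpha<\beta<1$ and $\alpha\beta$-stable for $1<\beta<2/\alpha$. Their proof has eleven lemmas. For the main step in each regime it asks the reader to adapt a proof from another paper, namely Hsing (1999), Koul and Surgailis (2001) and Surgailis (2002) respectively. The last regime also uses a theorem of Kasahara and Maejima (1988).

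We prove the theorem directly, with the corrections set out in the Remark in Section 2. The estimator is governed by a weighted sum of the signs of the errors, and we treat that sum in three moves.

1. Integrating out the latest innovation replaces the sign by a smooth function.
2. First and second differences of this function bound, respectively, the variance of the sum and its distance from its Hájek projection. The first bound settles short memory.
3. Under long memory the projection is a sum of independent symmetric variables. Its characteristic function converges by dominated convergence, with the same form of majorant in both regimes.

The tools we quote are the Hoeffding decomposition, the tail of the stable density, the central limit theorem for finitely dependent variables and the convexity lemma. No empirical process estimates, joint density bounds or domain-of-attraction theorems are needed.

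Several ideas come from earlier work. Convexity is used as in Pollard (1991) and Peng and Yao (2004). Smoothing by conditioning, and truncation of the moving average under short memory, are standard; see Ho and Hsing (1997), Hsing (1999), Pipiras and Taqqu (2003) and Wu (2003). The projection is that of Hájek (1968). Approximation by functions of single innovations was used under long memory by Surgailis (2002) for $\alpha>1$ and by Honda (2009) for $\alpha<1$. The two variance inequalities are known; see Efron and Stein (1981) and Bousquet and Houdré (2019). Basse-O'Connor, Podolskij and Thäle (2019) used analogous first and second differences, on Poisson space, for normal approximation under short memory.

The closest work, and the simplest treatment of the long memory sums that we know, is Liu, Xiong and Xu (2023). They consider unweighted sums of an integrable and square integrable function, so their results do not apply directly to signs. Their Proposition 3.1 already shows that an $L^2$ approximation suffices in both regimes. It is proved by a five-step Fourier argument, and each regime then requires a further approximation and its own limit theorem. Here Lemma 3.1 replaces the Fourier argument, and the further approximations disappear because we find the limit of the projection itself. Their innovations and coefficients are more general than ours: we make use of the symmetry and stability in the model of Peng and Yao.

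## 2 Estimators and Main Results

Fix $x\in(0,1)$ and put $x_t=t/n$. The estimator is $\hat m(x)=\hat a$, where $(\hat a,\hat b)$ is any measurable minimiser of

$$\sum_{t=1}^n|Y_t-a-b(x_t-x)|\,K\Big(\frac{x_t-x}{h}\Big).$$

Write $G$ and $p$ for the distribution function and density of $\varepsilon_t$. Set $D(y)=I(y>0)-I(y\le0)$, $\sigma_0^2=\int u^2K(u)\,du$ and $\varepsilon_{t,l}=\sum_{j=0}^lc_jZ_{t-j}$. For $0<\lambda<2$ let $A_\lambda=\pi^{-1}\Gamma(1+\lambda)\sin(\pi\lambda/2)$, so that

$$A_\lambda\int_{-\infty}^\infty(1-\cos sy)\,|y|^{-1-\lambda}\,dy=|s|^\lambda. \tag{2.1}$$

We impose the following conditions.

(C1) $m$ is twice continuously differentiable near $x$.

(C2) $K$ is a symmetric probability density which is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$.

(C3) $h\to0$ and $nh\to\infty$.

Peng and Yao assume (C1), (C2), $h\to0$ and the stronger condition $nh^3\to\infty$.

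**Theorem 2.1.** Assume (1.1)–(1.3) and (C1)–(C3). There are non-random numbers $B_n=\frac12h^2\sigma_0^2\ddot m(x)+o(h^2)$ such that

$$r_n\{\hat m(x)-m(x)-B_n\}\xrightarrow{d}L \tag{2.2}$$

in each of the following cases.

(i) If $\sum_j|c_j|^{\alpha/2}<\infty$, then $r_n=(nh)^{1/2}$ and $L\sim N(0,\sigma^2)$, where

$$\sigma^2=\lim_{l\to\infty}\lim_{n\to\infty}E\Big\{\frac1{2p(0)\sqrt{nh}}\sum_{t=1}^nD(\varepsilon_{t,l})K\Big(\frac{x_t-x}h\Big)\Big\}^2 .$$

These limits exist and are finite.

(ii) If $j^\beta c_j\to b_0$ with $1/\alpha<\beta<1$, then $r_n=(nh)^{\beta-1/\alpha}$ and

$$Ee^{isL}=\exp\Big\{-|sb_0|^\alpha\int_{-\infty}^1\Big(\int_0^\infty K(v+u)u^{-\beta}du\Big)^\alpha dv\Big\}.$$

(iii) If $j^\beta c_j\to b_0$ with $1<\beta<2/\alpha$, then $r_n=(nh)^{1-1/(\alpha\beta)}$ and

$$Ee^{isL}=\exp\Big\{-|sJ|^{\alpha\beta}\,|b_0|^\alpha\,\frac{\beta A_\alpha}{A_{\alpha\beta}}\int_{-1}^1K(v)^{\alpha\beta}dv\Big\},\qquad J=\int_0^\infty\frac{G(u^{-\beta})-\frac12}{p(0)}\,du .$$

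In every case, $B_n$ may be replaced by $\frac12h^2\sigma_0^2\ddot m(x)$ if $r_nh^2=O(1)$.

**Remark.** The regimes and rates are those of Theorem 2.1 of Peng and Yao, where the limit in $n$ in the formula for $\sigma^2$ is implicit. Their statement, in the version available to us, needs three corrections.

(i) They centre at $\frac12h^2\sigma_0^2\ddot m(x)$ for all bandwidths. By (2.2), this is valid exactly when $r_n\{B_n-\frac12h^2\sigma_0^2\ddot m(x)\}\to0$. That includes the bandwidths which balance $h^2$ and $1/r_n$, such as $h\asymp n^{-1/5}$ under short memory, and all smaller ones. It can fail for larger bandwidths. For $m(y)=(y-x)^4$ we have $\ddot m(x)=0$, whereas (3.10) below with $\omega=h^4$ gives $B_n\sim h^4\int u^4K(u)\,du$. If $h=1/\log n$, then $r_nB_n\to\infty$ whenever $r_n$ is a positive power of $nh$.

(ii) In case (ii) their outer integral stops at $-1$. The range $-1<v<1$ corresponds to the innovations inside the smoothing window and makes a positive contribution. Their Lemma 3.9 discards it by a bound involving $\sum c_j$, which diverges when $\beta<1$ and $b_0\neq0$.

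(iii) In case (iii) they write the limit as $(c^+L^++c^-L^-)/p(0)$. Here $L^\pm$ are independent with characteristic function $\exp\{-|s|^\gamma(1-i\,\mathrm{sgn}(s)\tan\frac{\pi\gamma}2)\}$, and $\gamma=\alpha\beta\in(1,2)$. Our $L$ has this form with

$$c^\pm=\sigma^*\Big(\int K^\gamma\Big)^{1/\gamma}\int_0^\infty\{G(\pm t)-G(0)\}t^{-1-1/\beta}dt,\qquad \sigma^*=\Big\{\frac{|b_0|^\alpha A_\alpha}{2\beta^{\gamma-1}A_\gamma}\Big\}^{1/\gamma}.$$

Indeed, the integral in $t$ equals $\pm\beta p(0)J$, and $L^+-L^-$ has characteristic function $e^{-2|s|^\gamma}$. Their formula has $\int K$ in place of $(\int K^\gamma)^{1/\gamma}$ and a smoothed version of $G$ in place of $G$. Their $\sigma^*$ is a fractional power of a negative number when $b_0>0$.

## 3 Proofs

Put $N=nh$, $a_n=N/r_n$, $u_t=(t-nx)/N$ and $K_t=K(u_t)$. Sums over $t$ or $t'$ run over $T=\{t\in\mathbb Z:|u_t|\le1\}$, and sums over $i$ or $j$ run over $\mathbb Z$. We take $n$ so large that $N\geq1$ and $T\subset\{1,\dots,n\}$. Then $T$ has at most $3N$ elements. The $L^2$ norm is $\|\cdot\|$, and $C$ denotes constants independent of $n$. The central object is

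$$S=\sum_tK_tD(\varepsilon_t).$$

In cases (ii) and (iii) let $\gamma=\alpha\beta$ and $\kappa=\min(1,1/\beta)$. By (1.3), $\gamma\le1$ is possible only in case (iii) with $b_0=0$. We leave that degenerate situation to the last paragraph. Thus

$$1<\gamma<2,\qquad \kappa<\alpha<2\kappa,\qquad a_n=N^{1-\beta\kappa+\kappa/\alpha}\ge N^{1/\gamma}. \tag{3.1}$$

In all three cases $\sqrt N\le a_n=o(N)$.

We use the following standard facts.

(F1) The density $g$ of $Z_0$ and all its derivatives are bounded, and $g(0)>0$, by Fourier inversion. Also $|z|^{1+\alpha}g(z)\to A_\alpha$ as $|z|\to\infty$ (Nolan 2020, Chapter 1). Hence $g(z)\le C|z|^{-1-\alpha}$ and $E\min(1,c^2Z_0^2)\le C|c|^\alpha$ for all real $c$.

(F2) Suppose that row $n$ of a uniformly bounded array consists of $k_n\to\infty$ centred $l$-dependent variables, with $l$ fixed. If the row sum divided by $\sqrt{k_n}$ has variance tending to $v$, then it converges in law to $N(0,v)$ (Berk 1973; for $v=0$ use Chebyshev's inequality).

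(F3) Let $\Lambda_n$ be random convex functions on $\mathbb R^2$ with $\Lambda_n(\theta)=\theta^TQ\theta-\theta^TU_n+o_p(1)$ for each $\theta$, where $Q$ is positive definite and $U_n=O_p(1)$. Then their minimisers equal $\frac12Q^{-1}U_n+o_p(1)$ (Pollard 1991; Hjort and Pollard 1993, Basic Corollary).

By stability $p$ is a rescaling of $g$. The function $\mu(y)=ED(\varepsilon_0+y)=2G(y)-1$ is odd, and $\mu'=2p$.

After relabelling the innovations we may assume $c_0\ne0$. Define

$$\xi_t=\varepsilon_t-c_0Z_t,\qquad f(y)=ED(y+c_0Z_0),\qquad\mathcal F_t=\sigma(Z_j:j\le t).$$

Then $f$ and its derivatives are bounded, and $E\{D(\varepsilon_t+y)\mid\mathcal F_{t-1}\}=f(\xi_t+y)$. The cost of replacing $D$ by $f$ is controlled by orthogonality of martingale differences: for $\mathcal F_t$-measurable $X_t\in L^2$,

$$\Big\|\sum_t\{X_t-E(X_t\mid\mathcal F_{t-1})\}\Big\|^2\le\sum_t\|X_t\|^2. \tag{3.2}$$

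The first two lemmas concern a smooth sum and its Hájek projection,

$$V=\sum_t\{\phi_t(\xi_t)-E\phi_t(\xi_t)\},\qquad H=\sum_jE(V\mid Z_j).$$

The $\phi_t$ are non-random functions such that $|\phi_t|$, $|\phi_t'|$ and $|\phi_t''|$ have a bound independent of $t$ and $n$. The estimates depend on the $\phi_t$ only through that bound. Let $\tau_k=|c_k|^{\alpha/2}$ for $k\ge1$, $\tau_k=0$ for $k\le0$, and $\rho_k=\sum_i\tau_i\tau_{i+k}$.

**Lemma 3.1.** Under (1.3),

$$\|V\|^2\le C\sum_{t,t'}\rho_{t-t'},\qquad\|V-H\|^2\le C\sum_{t,t'}\rho_{t-t'}^2 .$$

Consequently $\|V\|\le Ca_n$ in case (i), and $\|V-H\|=o(a_n)$ in cases (ii) and (iii).

*Proof.* Let $X$ be a centred square integrable function of the innovations, and let $\Delta_jX=X-E(X\mid Z_i,\ i\ne j)$. The Hoeffding decomposition writes $X$ as an orthogonal sum $\sum_AX_A$ over finite nonempty $A\subset\mathbb Z$, with $X_{\{j\}}=E(X\mid Z_j)$ and $\Delta_jX=\sum_{A\ni j}X_A$. (See Efron and Stein 1981. It extends to infinitely many variables because functions of finitely many are dense in $L^2$.) Every $A$ contains a point, and every $A$ other than a singleton contains a pair. Hence

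$$\|X\|^2\le\sum_j\|\Delta_jX\|^2,\qquad\Big\|X-\sum_jE(X\mid Z_j)\Big\|^2\le\sum_{i<j}\|\Delta_i\Delta_jX\|^2. \tag{3.3}$$

Let $\{Z_j'\}$ be an independent copy of $\{Z_j\}$. Fix $t$, and put $y_j=c_{t-j}(Z_j'-Z_j)$ for $j<t$. For $i<j<t$, the variables $\Delta_j\phi_t(\xi_t)$ and $\Delta_i\Delta_j\phi_t(\xi_t)$ are the averages over the copy of

$$\phi_t(\xi_t)-\phi_t(\xi_t+y_j)\quad\text{and}\quad\phi_t(\xi_t)-\phi_t(\xi_t+y_i)-\phi_t(\xi_t+y_j)+\phi_t(\xi_t+y_i+y_j).$$

These are bounded in absolute value by $C\min(1,|y_j|)$ and $C\min(1,|y_i|)\min(1,|y_j|)$. The $y_j$ are independent, and $y_j$ has the law of $2^{1/\alpha}c_{t-j}Z_0$. So (F1) gives

$$\|\Delta_j\phi_t(\xi_t)\|\le C\tau_{t-j},\qquad\|\Delta_i\Delta_j\phi_t(\xi_t)\|\le C\tau_{t-i}\tau_{t-j}. \tag{3.4}$$

For $j\ge t$ both left sides vanish. Apply (3.3) to $V$, use the triangle inequality in $t$ and expand the squares. This proves the two bounds.

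In case (i), $\sum_k\rho_k=(\sum_k\tau_k)^2<\infty$, so $\|V\|^2\le CN$. In the other cases, for $k\ge1$,

$$\rho_{-k}=\rho_k\le C\int_0^\infty\{u(u+k)\}^{-\gamma/2}du\le Ck^{1-\gamma}.$$

Since $\gamma+1/\gamma>2$, this gives $\rho_k^2=o(k^{2/\gamma-2})$. As $2/\gamma-2>-1$, we obtain $\|V-H\|^2\le CN\sum_{0\le k\le2N}\rho_k^2=o(N^{2/\gamma})$. Now use (3.1). ∎

**Lemma 3.2.** In all three cases, $E|V|\le Ca_n$.

*Proof.* By Lemma 3.1 it suffices to bound $E|H|$ in cases (ii) and (iii). We have $E(V\mid Z_j)=\eta_j(Z_j)-E\eta_j(Z_j)$, where

$$\eta_j(z)=\sum_{t>j}E\{\phi_t(\xi_t-c_{t-j}Z_j+c_{t-j}z)-\phi_t(\xi_t-c_{t-j}Z_j)\}.$$

We claim that

$$|\eta_j(z)|\le C\sum_{t>j}\min\{1,|z|(t-j)^{-\beta}\}\le CN^{1-\beta\kappa}|z|^\kappa(1+|u_j|)^{-\beta\kappa}. \tag{3.5}$$

The first inequality follows from the bounds on $\phi_t$ and $\phi_t'$. For the second, consider three ranges.

- If $u_j>1$, the sum is empty.
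- If $u_j<-2$, use $\min(1,y)\le y^\kappa$ and $t-j\ge N(1+|u_j|)/3$.
- If $-2\le u_j\le1$, then $t-j\le3N$. For $\beta<1$ the sum is at most $C|z|N^{1-\beta}$. For $\beta>1$ it is at most $\int_0^\infty\min(1,|z|u^{-\beta})\,du=C|z|^{1/\beta}$.

Now rescale. For real $v$ and $y$, put

$$j(v)=\lfloor nx+Nv\rfloor,\qquad\zeta_n(v,y)=a_n^{-1}\eta_{j(v)}(N^{1/\alpha}y),\qquad g_n(y)=N^{1+1/\alpha}g(N^{1/\alpha}y).$$

Write $R_j=\eta_j(Z_j)/a_n$. The set $\{v:j(v)=j\}$ has length $1/N$, so for every measurable $\psi\ge0$,

$$E\psi(R_j)=\int_{\{j(v)=j\}}\int\psi(\zeta_n(v,y))\,g_n(y)\,dy\,dv. \tag{3.6}$$

By (F1), (3.1) and (3.5),

$$g_n(y)\le C|y|^{-1-\alpha},\qquad|\zeta_n(v,y)|\le CM(v,y),\quad\text{where } M(v,y)=\{|y|(1+|v|)^{-\beta}\}^\kappa. \tag{3.7}$$

Because $\kappa<\alpha<2\kappa$, a change of scale gives

$$\int\min(M,M^2)\,|y|^{-1-\alpha}dy=C(1+|v|)^{-\gamma}, \tag{3.8}$$

which is bounded and integrable in $v$. Hence $\sum_jE\min(|R_j|,R_j^2)\le C$. The $R_j$ are independent, so splitting each at $|R_j|=1$ yields

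$$a_n^{-1}E|H|\le\Big\{\sum_jER_j^2I(|R_j|\le1)\Big\}^{1/2}+2\sum_jE|R_j|I(|R_j|>1)\le C.\qquad∎$$

**Lemma 3.3.** In cases (ii) and (iii), $S/a_n\xrightarrow{d}2p(0)L$.

*Proof.* Take $\phi_t=K_tf$ and keep the notation of the last proof. By (3.2), $\|S-V\|\le C\sqrt N=o(a_n)$. By Lemma 3.1 it therefore suffices to find the limit of $H/a_n$.

For $k\ge1$, stability shows that $\varepsilon_t-c_kZ_{t-k}$ has the law of $\lambda_k\varepsilon_0$, where $\lambda_k^\alpha=1-|c_k|^\alpha/\sum_{l\ge0}|c_l|^\alpha>0$. Put $d_k=c_k/\lambda_k$. Then $k^\beta d_k\to b_0$, and

$$\eta_j(z)=\sum_{k\ge1}K(u_j+k/N)\,\mu(d_kz).$$

Fix $v$ and $y$, and note that $u_{j(v)}\to v$. In case (ii), $r_nN^{1/\alpha}=N^\beta$. Writing $k=\lceil Nu\rceil$, we get

$$\zeta_n(v,y)=\int_0^\infty K\Big(u_{j(v)}+\frac kN\Big)\,r_n\,\mu(d_kN^{1/\alpha}y)\,du\ \longrightarrow\ \zeta(v,y)=2p(0)b_0y\int_0^\infty K(v+u)u^{-\beta}du,$$

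since the integrand is dominated by $C|y|u^{-\beta}I(u\le|v|+2)$. In case (iii), $N^{1/\alpha}=a_n^\beta$ and $a_n=o(N)$. Writing $k=\lceil a_nu\rceil$, we get

$$\zeta_n(v,y)=\int_0^\infty K\Big(u_{j(v)}+\frac kN\Big)\,\mu(d_ka_n^\beta y)\,du\ \longrightarrow\ \zeta(v,y)=K(v)\int_0^\infty\mu(b_0yu^{-\beta})\,du,$$

since the integrand is dominated by $C\min(1,|y|u^{-\beta})$. In this case $|\zeta(v,y)|=2p(0)JK(v)|b_0y|^{1/\beta}$.

Each $\eta_j$ is odd, so $H/a_n=\sum_jR_j$ is a sum of independent symmetric variables. Thus

$$Ee^{isH/a_n}=\prod_j(1-\pi_j),\qquad\pi_j=E(1-\cos sR_j).$$

For fixed $s$ we have $0\le1-\cos sz\le C\min(|z|,z^2)$. Therefore (3.6)–(3.8) give $\sup_j\pi_j\le C/N$. With (F1) and dominated convergence, they also give

$$\sum_j\pi_j\ \longrightarrow\ \Psi(s)=A_\alpha\iint\{1-\cos s\zeta(v,y)\}\,|y|^{-1-\alpha}dy\,dv.$$

So the product tends to $e^{-\Psi(s)}$. In case (ii), evaluate the integral in $y$ by (2.1) with $\lambda=\alpha$. In case (iii), substitute $|y|=|z|^\beta$, which turns $|y|^{-1-\alpha}dy$ into $\beta|z|^{-1-\gamma}dz$, and use (2.1) with $\lambda=\gamma$. In both cases $e^{-\Psi(s)}=Ee^{2ip(0)sL}$. ∎

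**Lemma 3.4.** In case (i), the limits defining $\sigma^2$ exist and are finite, and $S/a_n\xrightarrow{d}2p(0)L$.

*Proof.* Let $S_l=\sum_tK_tD(\varepsilon_{t,l})$ and $X_t=D(\varepsilon_t)-D(\varepsilon_{t,l})$. Then $\delta_l=\|X_0\|\to0$ as $l\to\infty$, because $\varepsilon_{0,l}\to\varepsilon_0\ne0$ almost surely. The variable

$$W_t=E(X_t\mid\mathcal F_{t-1})=f(\xi_t)-f(\varepsilon_{t,l}-c_0Z_t)$$

is centred. The operator $\Delta_j$ is a contraction, and (3.4) also holds for the truncated coefficients. Hence $\|\Delta_jW_t\|\le C\min(\delta_l,\tau_{t-j})$. By (3.2) and the first inequality in (3.3),

$$N^{-1/2}\|S-S_l\|\le C\Big\{\delta_l+\sum_{k\ge1}\min(\delta_l,\tau_k)\Big\}=:\chi_l .$$

The number $\chi_l$ does not depend on $n$, and $\chi_l\to0$ because $\sum\tau_k<\infty$.

For fixed $l$, the terms of $S_l$ are bounded, centred and $l$-dependent. Riemann sums give

$$N^{-1}ES_l^2\to v_l=\int K^2(u)\,du\sum_{|k|\le l}E\{D(\varepsilon_{0,l})D(\varepsilon_{k,l})\}.$$

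So $S_l/\sqrt N\xrightarrow{d}N(0,v_l)$ by (F2). Since $|\sqrt{v_l}-\sqrt{v_{l'}}|\le\chi_l+\chi_{l'}$, the $v_l$ have a finite limit, which by definition is $4p(0)^2\sigma^2$. The characteristic functions of $S/\sqrt N$ and $S_l/\sqrt N$ differ at $s$ by at most $|s|\chi_l$. Let $n\to\infty$ and then $l\to\infty$. ∎

**Proof of Theorem 2.1.** *Step 1: small shifts.* Let $w_t$ and $y_t$ be non-random, with $|w_t|\le C$ and $|y_t|\le\delta$ for some $\delta\in(0,1]$. The variables $X_t=w_t\{D(\varepsilon_t+y_t)-D(\varepsilon_t)\}$ satisfy $\|X_t\|^2\le C\delta$. Moreover $E(X_t\mid\mathcal F_{t-1})=\delta\phi_t(\xi_t)$, where $\phi_t=w_t\{f(\cdot+y_t)-f\}/\delta$ and its first two derivatives are bounded uniformly in $\delta$. By (3.2) and Lemma 3.2,

$$E\Big|\sum_tw_t\{D(\varepsilon_t+y_t)-D(\varepsilon_t)-\mu(y_t)\}\Big|\le C(\sqrt{N\delta}+\delta a_n)\le Ca_n\sqrt\delta. \tag{3.9}$$

*Step 2: the centring.* Let $z_t=(1,u_t)^T$, so that $N^{-1}\sum_tK_tz_tz_t^T\to Q=\mathrm{diag}(1,\sigma_0^2)$. By (C1), uniformly on $T$,

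$$q_t:=m(x_t)-m(x)-\dot m(x)(x_t-x)=\tfrac12h^2u_t^2\ddot m(x)+o(h^2).$$

The function $\Phi(y)=\int_0^y\mu(u)\,du$ is convex, tends to infinity with $|y|$, and satisfies $\Phi(y)\sim p(0)y^2$ as $y\to0$. For large $n$, the function $F_n(\theta)=\sum_tK_t\Phi(q_t-\theta^Tz_t)$ therefore has a minimiser $\theta_n$. Define $B_n$ to be its first coordinate.

Suppose that $0<\omega=\omega_n\to0$ and $\max_T|q_t|=O(\omega)$. Then, for each $\theta$,

$$\frac{F_n(\omega\theta)-F_n(0)}{p(0)N\omega^2}=\theta^TQ\theta-\frac2{N\omega}\theta^T\sum_tK_tz_tq_t+o(1).$$

By (F3),

$$\theta_n=Q^{-1}N^{-1}\sum_tK_tz_tq_t+o(\omega). \tag{3.10}$$

Taking $\omega=h^2$ gives $B_n=\frac12h^2\sigma_0^2\ddot m(x)+o(h^2)$. Put $e_t=q_t-\theta_n^Tz_t$. From (3.10) and $\nabla F_n(\theta_n)=0$,

$$\max_T|e_t|=O(h^2),\qquad\sum_tK_tz_t\,\mu(e_t)=0. \tag{3.11}$$

*Step 3: the expansion.* Let $\hat\theta=(\hat m(x)-m(x),\,h\{\hat b-\dot m(x)\})^T$. Then $r_n(\hat\theta-\theta_n)$ minimises the convex function

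$$\begin{aligned}\Lambda_n(\theta)&=\frac{r_n}{a_n}\sum_tK_t\big\{|\varepsilon_t+e_t-\theta^Tz_t/r_n|-|\varepsilon_t+e_t|\big\}\\&=-\frac1{a_n}\int_0^1\sum_tK_t\,\theta^Tz_t\,D(\varepsilon_t+y_t(s))\,ds,\end{aligned}$$

where $y_t(s)=e_t-s\theta^Tz_t/r_n$. Fix $\theta$. Then $y_t(s)\to0$ uniformly in $t$ and $s$. By (3.9) and Fubini's theorem, replacing $D(\varepsilon_t+y_t(s))$ by $D(\varepsilon_t)+\mu(y_t(s))$ changes $\Lambda_n(\theta)$ by $o_p(1)$. By the mean value theorem, uniformly in $t$ and $s$,

$$\mu(y_t(s))=\mu(e_t)-\{2p(0)+o(1)\}\,s\,\theta^Tz_t/r_n .$$

Using (3.11) and $a_nr_n=N$, we obtain

$$\Lambda_n(\theta)=p(0)\theta^TQ\theta-\theta^TU_n+o_p(1),\qquad U_n=a_n^{-1}\sum_tK_tz_tD(\varepsilon_t).$$

Here $U_n=O_p(1)$, by (3.2) and Lemma 3.2 with $\phi_t=K_tf$ and $\phi_t=K_tu_tf$. So (F3) applies, and its first coordinate reads

$$r_n\{\hat m(x)-m(x)-B_n\}=\frac S{2p(0)a_n}+o_p(1).$$

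Lemmas 3.3 and 3.4 now give (2.2). If $r_nh^2=O(1)$, the $o(h^2)$ term in $B_n$ is $o(1/r_n)$ and may be dropped.

It remains to treat case (iii) with $b_0=0$ and $\gamma\le1$. There $L=0$ and $r_n\le1$, so consistency suffices. Apart from the final appeal to Lemmas 3.3 and 3.4, Steps 1–3 used only that $\sqrt N\le a_n=o(N)$ and $E|V|\le Ca_n$. By (1.3), $\rho_k\to0$ as $|k|\to\infty$. Lemma 3.1 then shows that $a_n'=(N+\sum_{t,t'}\rho_{t-t'})^{1/2}$ has both properties. Running the three steps with $a_n'$ and $N/a_n'$ in place of $a_n$ and $r_n$ gives $\hat m(x)-m(x)-B_n=O_p(a_n'/N)=o_p(1)$. ∎
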